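# The sharp packing exponent of nearly orthogonal concept classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how many nearly orthogonal concepts a class of VC dimension $d$ can contain. When pairwise correlations are at most a constant $\gamma$, the best known upper bound, due to Gottlieb, Kontorovich, and Mossel, has a base that tends to 4 as $\gamma\to0$, whereas parity functions give only $2^d$ concepts. We close this gap by proving the upper bound $2^{(1+\varepsilon)d}$, with $\varepsilon=O(\log\log(1/\gamma)/\log(1/\gamma))$. Some dependence on $\gamma$ is necessary, since $\varepsilon$ cannot be smaller than $\sqrt\gamma$. More generally, for every $\delta\in(0,1/2]$, the largest class whose pairwise distances are all close to $\delta$ has exponential base $2/(1-\sqrt{1-2\delta})$. The proof transfers a shattered set from an auxiliary class, defined by a low-degree polynomial, to the original class. As consequences, we obtain the sharp exponent for weak learning from statistical queries of small constant tolerance, and an asymptotically tight rate bound for binary codes of small VC dimension and distance close to one half.

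**Keywords:** VC dimension; packing numbers; nearly orthogonal classes; statistical queries; weak learning; binary codes.

2020 Mathematics Subject Classification. Primary: 68Q32; Secondary: 05D05, 94B65.

# 1 Introduction

The VC dimension governs the sample complexity of binary classification [1, 2]. Many of its applications pass through packing numbers. Let $M(\delta,d)$ be the largest number of concepts at pairwise distance at least $\delta$ in a class of VC dimension at most $d$. Improving a bound of Dudley [3], Haussler [4] proved that $M(\delta,d)\le e(d+1)(2e/\delta)^d$ and asked for the correct constant in the base.

Distances close to $1/2$ are of particular importance, because nearly uncorrelated concepts are the obstruction to learning from statistical queries [5, 6]. Sherstov [7] showed that the statistical query dimension is at most $2^{O(d)}$. Gottlieb, Kontorovich, and Mossel [8] proposed the study of $M(\delta,d)$ in a constant neighborhood of $\delta=1/2$. They proved

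$$M\big((1-\gamma)/2,\,d\big)\le100\cdot2^{\beta(\gamma)d},$$

where $\beta(\gamma)$ decreases to 2 as $\gamma\to0$. Their lower bound, given by parity functions, is $2^d$. The limiting exponent was therefore known to lie between 1 and 2.

Hu, Weinberger, and Shayevitz [9] studied the corresponding question for codes of positive rate, and asked for upper bounds that use distance and VC dimension simultaneously. For classes consisting of parities, sharp shattering estimates follow from results on linear hashing [10, 11]. Those arguments depend on the linear structure.

In this work, we show that the limiting exponent is 1. The difficulty at constant $\gamma$ is that a random sample is usually not shattered, so a suitable sample has to be selected. We select it using Pajor's form of the Sauer–Shelah lemma [12, 13], applied to a low-degree approximation of the class. The approximation error is controlled on the prefix tree of Goldreich and Levin [14] and of Kushilevitz and Mansour [15].

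This work makes three contributions. First, we determine the limiting packing exponent of nearly orthogonal classes. Second, we determine the exponent at every distance $\delta\le1/2$ for nearly equidistant classes. Third, we derive matching bounds for weak learning and for binary codes.

# 2 Theoretical Analysis

We first give the definitions and state the main theorems. Two preliminary estimates then lead to a general criterion for shattering, from which both upper bounds follow.

## 2.1 Definitions

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Let $D$ be a probability distribution on a set $X$. A concept is a measurable function $h:X\to\{-1,1\}$. Inner products and norms are those of $L^2(D)$. The distance between two concepts is

$$\Pr_{a\sim D}[h(a)\ne h'(a)]=\frac{1-\langle h,h'\rangle}{2}.$$

A class $H$ shatters a finite set if it realizes every labeling of that set, and $\mathrm{VC}(H)$ is the largest size of a shattered set. In the definition of $M(\delta,d)$, the maximum is taken over all $X$ and $D$. We write $\operatorname{avg}_h$ for the uniform average over a finite class.

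For $0<\delta\le1/2$, let

$$p_\delta=\frac{1-\sqrt{1-2\delta}}{2},\qquad\text{so that}\qquad 2p_\delta(1-p_\delta)=\delta.$$

Let $0<p\le1/2$ and $0<\gamma\le1$. A finite class $H$ is **$(p,\gamma)$-orthogonal** if there is a measurable function $\mu$ with $|\mu|\le1-2p$ such that the standardized concepts $\tilde h=(h-\mu)/\sqrt{1-\mu^2}$ satisfy

$$\|\tilde h\|^2\le1+\gamma,\qquad|\langle\tilde h,\tilde h'\rangle|\le\gamma\quad(h\ne h').$$

For $p=1/2$, this means that $|\langle h,h'\rangle|\le\gamma$ for distinct concepts.

## 2.2 Nearly Orthogonal Packing Problem

**Problem 1** (Limiting Packing Exponent).
Determine $\lim_{\gamma\to0}\kappa(\gamma)$, where

$$\kappa(\gamma)=\limsup_{d\to\infty}\frac1d\log M\big((1-\gamma)/2,\,d\big).$$

**Theorem 1** (Nearly Orthogonal Classes).
There are absolute constants $C,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and $d\ge\log^2(1/\gamma)$,

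$$\log M\big((1-\gamma)/2,\,d\big)\le\left(1+C\,\frac{\log\log(1/\gamma)}{\log(1/\gamma)}\right)d.$$

The $2^d$ parities on $d$ bits are pairwise orthogonal and have VC dimension $d$. Hence the answer to Problem 1 is 1.

**Theorem 2** (Nearly Equidistant Classes).
Fix $0<\delta\le1/2$, and consider classes of VC dimension at most $d$ whose pairwise distances all lie in $[\delta-\gamma,\delta+\gamma]$.

1. For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $d$, every such class has at most $(1/p_\delta+\varepsilon)^d$ members.
2. For every $\gamma>0$ and all large $d$, some such class has $\lfloor p_\delta^{-d}/(d^2(d+1))\rfloor$ members.

## 2.3 Preliminary Estimates

The first lemma is a standard Bessel-type estimate. The second is a weighted form of Pajor's lemma [13], proved by the usual induction. We include both proofs.

**Lemma 1** (Few Large Correlations).
Let $\beta>0$, and let $u_1,\dots,u_N$ satisfy $\|u_i\|^2\le4$ and $\langle u_i,u_j\rangle\le\beta$ for $i\ne j$. For every $v$, at most $8/\beta$ indices satisfy $|\langle u_i,v\rangle|>\sqrt{2\beta}\,\|v\|$.

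**Lemma 2** (Weighted Pajor Lemma).
Let $\pi=\pi_1\times\dots\times\pi_K$ be a distribution on $\{-1,1\}^K$ with all $\pi_i(\pm1)\in[p,1-p]$. Let $U\subseteq[K]$ contain each coordinate independently with probability $p$. For every $G\subseteq\{-1,1\}^K$,

$$\Pr[G\text{ shatters }U]\ge\pi(G).$$

**Proof of Lemma 1.** Suppose that $n\ge1$ of the vectors satisfy $\langle u_i,v\rangle>\sqrt{2\beta}\,\|v\|$, and let $u$ be their sum. By Cauchy–Schwarz, $2\beta n^2\le\|u\|^2\le4n+\beta n^2$, so $n\le4/\beta$. The same argument applies to $-v$. ∎

**Proof of Lemma 2.** We use induction on $K$. The case $K=0$ holds because every nonempty class shatters the empty set.

Split $G$ by its last coordinate into $G_+,G_-\subseteq\{-1,1\}^{K-1}$. Let $\mathcal S_\pm$ be the event that $G_\pm$ shatters $U\cap[K-1]$, and let $s_\pm$ be its probability. By symmetry, assume $s_+\ge s_-$. The class $G$ shatters $U$ if $K\notin U$ and either event holds, or if $K\in U$ and both hold. Therefore

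$$\begin{aligned}\Pr[G\text{ shatters }U]&\ge(1-p)\Pr[\mathcal S_+\cup\mathcal S_-]+p\Pr[\mathcal S_+\cap\mathcal S_-]\\&=(1-2p)\Pr[\mathcal S_+\cup\mathcal S_-]+p(s_++s_-)\\&\ge(1-p)s_++ps_-\\&\ge\pi_K(1)s_++\pi_K(-1)s_-.\end{aligned}$$

By induction, the last expression is at least $\pi(G)$. ∎

## 2.4 Shattering Criterion

The purpose of this subsection is to show that a $(p,\gamma)$-orthogonal class with slightly more than $p^{-k}$ members shatters $k$ points.

**Theorem 3.** Let $H$ be a $(p,\gamma)$-orthogonal class with $N$ members. Let $k,m\ge1$ and $t\ge2$ be integers, and set

$$B=\frac1p,\qquad K=\lceil4Bk\rceil,\qquad b=B^{2m}\sum_{i=0}^{2m}\binom Ki,\qquad\Lambda=\gamma^m(2-2p)^{2k}+\frac{B^k}{N}.$$

Suppose that

$$B\gamma k\le m\le k,\qquad4b\le e^k,\qquad\Lambda\le b^{-(4t+12)}\,2^{-5k/(t-1)}.\tag{1}$$

Then $\mathrm{VC}(H)\ge k$.

We will use the elementary bounds

$$b\ge B^{2m}\ge e^m,\qquad b>8k,\qquad b\le(7B^2k/m)^{2m}.\tag{2}$$

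The last follows from $\sum_{i\le2m}\binom Ki\le(eK/(2m))^{2m}$ and $K\le5Bk$.

**The sample.** Draw $a_1,\dots,a_K$ independently from $D$. Let $\pi$ be the product distribution on $\{-1,1\}^K$ with $\pi_i(s)=(1+s\mu(a_i))/2\in[p,1-p]$. For a labeling $z\in\{-1,1\}^K$, define

$$g_i(h)=\frac{\mathbf 1[h(a_i)=z_i]}{\pi_i(z_i)}-1.$$

A direct calculation gives

$$g_i(h)=c_i\,\tilde h(a_i),\qquad c_i^2=\frac{\pi_i(-z_i)}{\pi_i(z_i)}\le B-1,\qquad|g_i(h)|\le B,\tag{3}$$

where $c_i$ does not depend on $h$.

**The tree.** A node is a pair $(j,T)$ with $0\le j\le K$ and $T\subseteq\{j+1,\dots,K\}$. Its level is $j$, and its value is

$$V_z(j,T)=\operatorname{avg}_h\ \prod_{i\le j}(1+g_i(h))\prod_{i\in T}g_i(h).$$

Nodes of level zero are leaves. For $j\ge1$, the children of $(j,T)$ are $(j-1,T)$ and $(j-1,T\cup\{j\})$, and their values sum to $V_z(j,T)$. The descendants of $(j,T)$, including itself, are the nodes $(j',T')$ with $j'\le j$ and $T'\setminus[j]=T$.

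Expand $\prod_{i\le j}(1+g_i)$, and group the sets of size at least $m$ by their $m$ largest elements. This gives

$$V_z(j,\emptyset)=\sum_{\substack{I\subseteq[j]\\|I|<m}}V_z(0,I)+\sum_{\substack{S\subseteq[j]\\|S|=m}}V_z(\min S-1,S).\tag{4}$$

**The auxiliary class.** Define

$$P(z)=\sum_{\substack{I\subseteq[K]\\|I|<m}}V_z(0,I),\qquad G=\{z\in\{-1,1\}^K:P(z)\ge1/2\}.$$

Call the sample **regular** if $|V_z(\min S-1,S)|<1/(2b)$ for every $z$ and every $m$-element set $S\subseteq[K]$ with $\min S\le k$.

Theorem 3 rests on three lemmas, all under its hypotheses.

**Lemma 3** (Shattering by the Auxiliary Class).
The class $G$ shatters $[k]$ with probability at least $1/(4b)$.

**Lemma 4** (Descent).
Fix the sample and $z$. Suppose that a node of level at most $k$ has absolute value at least $\tau>0$. Call a descendant heavy if its absolute value is at least $\tau/b^2$. Then there is a heavy leaf, or there are heavy descendants $(j,T)$ and $(j,T')$ with $|T\setminus T'|\ge m$.

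**Lemma 5** (Regularity).
The probability that the sample is not regular is less than $1/(4b)$.

**Proof of Lemma 3.** Fix the sample. When $z\sim\pi$ and $h$ is fixed, the variables $g_i(h)$ are independent with mean zero. Thus $P$ has mean 1 under $\pi$. Since $|P|\le b$ by (3), we obtain $\pi(G)\ge1/(2b)$.

Let $\alpha_j$ be the fraction of $j$-element subsets of $[K]$ shattered by $G$. Subsets of shattered sets are shattered, so $\alpha_j$ is non-increasing in $j$. The set $U$ of Lemma 2 has expected size at least $4k$, and Chernoff's bound gives $\Pr[|U|<k]\le e^{-k}$. Hence

$$\frac1{2b}\le\Pr[G\text{ shatters }U]\le e^{-k}+\alpha_k.$$

By (1), $\alpha_k\ge1/(4b)$ for every sample. Permuting the sample permutes the coordinates of $G$ and preserves the distribution of the sample. Therefore the probability that $G$ shatters $[k]$ equals $\mathbb E\,\alpha_k\ge1/(4b)$. ∎

**Proof of Lemma 4.** Suppose that neither conclusion holds. Any two heavy nodes $(j,T)$ and $(j,T')$ then satisfy $|T\triangle T'|\le2m-2$, so each level contains at most $b$ heavy nodes. Level zero contains none, so there are at most $kb$ in total.

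Begin with a list containing the given node, and repeatedly replace a heavy node by its two children. Each replacement preserves the sum of the values and lengthens the list by one. The process ends with at most $kb+1\le b^2$ nodes, none of them heavy. Their sum has absolute value less than $\tau$, a contradiction. ∎

**Proof of Lemma 5.** We first show that an irregular sample contains a large leaf or a long chain of large nodes. We then bound the probability of each. Set

$$\theta=b^{-2(t+1)},\qquad\xi=\frac{b^4\Lambda}{\theta^2}.$$

By (1), $\xi\le b^{-4}2^{-5k/(t-1)}$.

**Part 1** (Structure of an irregular sample).
Let $S$ be an $m$-element set with $q=\min S-1<k$. A chain for $S$ is a sequence $(j_r,T_r,T'_r)$, $r=1,\dots,t$, such that

- both $(j_r,T_r)$ and $(j_r,T'_r)$ are descendants of $(j_{r-1},T'_{r-1})$, where $(j_0,T'_0)=(q,S)$;
- $|T_r\setminus T'_r|\ge m$.

Necessarily $q>j_1>\dots>j_t$. Let $Q_r$ consist of the $m$ smallest elements of $T_r\setminus T'_r$, and put

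$$u_r(h)=\prod_{i\le j_r}(1+g_i(h))\prod_{i\in T_r\setminus Q_r}g_i(h).$$

For a given $S$, labeling $z$, and chain, let $\mathcal A_r$ be the event that $|V_z(j_r,T_r)|\ge\theta$ and

$$\big(\operatorname{avg}_h|u_r(h)|\big)^2\le b^3(2-2p)^{2k},\qquad\operatorname{avg}_hu_r(h)^2\le b^2B^k.\tag{5}$$

We claim that every irregular sample satisfies one of the following, for some $S$ and $z$:

(a) $|V_z(0,S\cup I)|\ge\theta$ for some $I\subseteq[q]$;

(b) the events $\mathcal A_1,\dots,\mathcal A_t$ all hold for some chain for $S$.

Choose a pair $(S,z)$ violating regularity with $\min S$ as small as possible. Then $|V_z(q,S)|\ge1/(2b)\ge b^{-2}$. Apply Lemma 4 up to $t$ times, starting at $(q,S)$ and continuing each time from $(j_r,T'_r)$. Either (a) holds, or we obtain a chain with $|V_z(j_r,T_r)|\ge\theta$ for all $r$. It remains to check (5).

By (3) and the minimality of $\min S$, every term on the right of (4) with $j=q$ has absolute value at most $B^m$, for every labeling. Thus $V_{z'}(q,\emptyset)\le b$ for all $z'$. This value is the fraction of concepts with labels $z'_1,\dots,z'_q$, divided by the $\pi$-probability of those labels. Consequently, for every nonnegative function $F$,

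$$\operatorname{avg}_hF(h(a_1),\dots,h(a_q))\le b\cdot\mathbb E_\pi F.\tag{6}$$

If the label $h(a_i)$ is replaced by a draw from $\pi_i$, then

$$\mathbb E(1+g_i)=1,\qquad\mathbb E|g_i|\le2-2p,\qquad\mathbb E(1+g_i)^2\le B,\qquad\mathbb E\,g_i^2\le B.$$

The factors of $u_r$ have indices in $[q]\cup S$. Bound those in $S$ by $B$ each, and apply (6) to the rest. We obtain

$$\operatorname{avg}_h|u_r|\le B^mb\,(2-2p)^k,\qquad\operatorname{avg}_hu_r^2\le B^{2m}b\,B^k.$$

Since $B^{2m}\le b$, this proves (5) and the claim.

**Part 2** (Probability of a large leaf).
Fix $S$. For $J\subseteq[K]$, let $Y_J=\operatorname{avg}_h\prod_{i\in J}\tilde h(a_i)$. By (3), $V_z(0,J)^2\le(B-1)^{|J|}Y_J^2$ for all $z$. Independence of the sample points gives

$$\mathbb E\,Y_J^2=\operatorname{avg}_{h,h'}\langle\tilde h,\tilde h'\rangle^{|J|}\le\gamma^{|J|}+\frac{(1+\gamma)^{|J|}}N.$$

Summing over $J=S\cup I$ by the binomial theorem, and using (1) and (2),

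$$\sum_{I\subseteq[q]}\mathbb E\max_zV_z(0,S\cup I)^2\le B^{2m}e^{B\gamma k}\left(\gamma^m+\frac{B^k}N\right)\le b^2\Lambda.$$

By Markov's inequality, (a) holds for this $S$ and some $z$ with probability at most $\xi$.

**Part 3** (Probability of a chain).
Fix $S$, $z$, a chain, and an index $r$. Condition on all sample points with indices outside $Q_r$. This fixes $u_r$.

It also determines every event $\mathcal A_s$ with $s>r$. Indeed, $\mathcal A_s$ depends only on the points indexed by $[j_s]\cup T_s$. This set is contained in $[j_r]\cup T'_r$, which is disjoint from $Q_r$.

If (5) fails, then $\mathcal A_r$ cannot hold. Otherwise, (3) shows that the conditional second moment of $V_z(j_r,T_r)$ is at most

$$\begin{aligned}B^m\operatorname{avg}_{h,h'}u_r(h)u_r(h')\langle\tilde h,\tilde h'\rangle^m&\le B^m\left(\gamma^m\big(\operatorname{avg}_h|u_r|\big)^2+\frac{2^m}N\operatorname{avg}_hu_r^2\right)\\&\le b^4\Lambda.\end{aligned}$$

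The conditional probability of $\mathcal A_r$ is therefore at most $\xi$. Applying this for $r=1,\dots,t$ in turn gives

$$\Pr[\mathcal A_1\cap\dots\cap\m\mathcal A_t]\le\xi^t.$$

We now count the choices. A chain for $S$ is determined by the three sets

$$\{j_1,\dots,j_t\},\qquad T'_t\cap[q],\qquad\bigcup_{r=1}^t\big(T_r\cap[j_{r-1}]\big).$$

To see this, note that $T'_r=T'_t\setminus[j_r]$ and $T_r\setminus[j_{r-1}]=T'_{r-1}$, while the terms of the union lie in the disjoint intervals $(j_r,j_{r-1}]$. There are thus at most $8^k$ chains. Only the labels on $[q]\cup S$ matter, giving at most $2^{k+m}\le4^k$ choices of $z$. Hence (b) holds for this $S$ with probability at most $32^k\xi^t\le\xi$.

There are at most $b$ sets $S$. The total probability is therefore at most $2b\xi\le2b^{-3}<1/(4b)$. ∎

**Proof of Theorem 3.** By Lemmas 3 and 5, there is a regular sample for which $G$ shatters $[k]$. Fix such a sample and a labeling $\sigma\in\{-1,1\}^k$. Choose $z\in G$ extending $\sigma$.

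Suppose that no concept in $H$ has labels $\sigma$ on $a_1,\dots,a_k$. Then $\prod_{i\le k}(1+g_i(h))=0$ for every $h$, so every node of level at least $k$ has value zero. Equation (4) with $j=K$ becomes

$$0=P(z)+\sum_{\substack{|S|=m\\\min S\le k}}V_z(\min S-1,S).$$

The sum has at most $b$ terms, so regularity gives $P(z)<1/2$. This contradicts $z\in G$. Thus $H$ realizes every labeling of $a_1,\dots,a_k$. These points are therefore distinct and shattered. ∎

## 2.5 Nearly Orthogonal Classes

**Proof of Theorem 1.** Let $H$ have VC dimension at most $d$ and satisfy $\langle h,h'\rangle\le\gamma$ for distinct concepts. Put $L=\log(1/\gamma)$ and $\ell=(L-1)/2$, so that $2^{-\ell}=\sqrt{2\gamma}$. By the choice of $\gamma_0$, we may assume that $\ell$ exceeds any required absolute constant.

**Part 1.** Repeatedly select a remaining concept $h$ and discard all other $h'$ with $|\langle h,h'\rangle|>2^{-\ell}$. By Lemma 1, each step discards at most $8/\gamma$ concepts. The selected concepts form a $(1/2,2^{-\ell})$-orthogonal class $H'$ with $|H'|\ge\gamma|H|/9$.

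**Part 2.** We apply Theorem 3 to $H'$ with

$$k=d+1,\qquad m=\left\lceil\frac{500k\log\ell}{\ell^2}\right\rceil,\qquad t=\left\lfloor\frac\ell{40\log\ell}\right\rfloor.$$

Since $k\ge\ell^2$, we have $m\le501k\log\ell/\ell^2$. By (2), $b\le\ell^{4m}$. The first two conditions in (1) therefore hold for large $\ell$. Moreover,

$$(4t+12)\log b\le0.4\,m\ell+48m\log\ell\le\frac{m\ell}2-1$$

and

$$\frac{5k}{t-1}\le\frac{250k\log\ell}\ell\le\frac{m\ell}2.$$

If $|H'|\ge2^{k+m\ell}$, then $\Lambda\le2^{1-m\ell}$, and the third condition holds as well. This would give $\mathrm{VC}(H)\ge d+1$. Consequently,

$$\log|H|\le k+m\ell+L+4=d+O\!\left(\frac{d\log L}L\right),$$

where we used $L\le d/L$. ∎

## 2.6 Nearly Equidistant Classes

**Proof of Theorem 2.** The first two parts prove the upper bound, and the third gives the construction. Fix $p<p_\delta$ and $0<\eta\le1$ with $2^\eta/p<1/p_\delta+\varepsilon$. Let $B=1/p$.

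**Part 1.** We show that there is $\gamma'>0$ such that, for large $k$, every $(p,\gamma')$-orthogonal class with at least $(2^\eta B)^k$ members has VC dimension at least $k$.

Choose $t$ with $5/(t-1)\le\eta/2$. Next choose $0<\lambda<1/2$ so small that

$$(7B^2/\lambda)^{4\lambda(4t+12)}\le2^{\eta/4}.$$

Finally, choose $\gamma'>0$ with $B\gamma'\le\lambda$ and $4(\gamma')^\lambda\le2^{-\eta}$.

Let $m=\lceil\lambda k\rceil$, which is at most $2\lambda k$ for large $k$. Then $b^{4t+12}\le2^{\eta k/4}$ by (2), and $\Lambda\le2^{1-\eta k}$. All three conditions in (1) hold for large $k$, so Theorem 3 applies.

**Part 2.** Let $H$ have $N\ge2/\gamma$ members, with all distances in $[\delta-\gamma,\delta+\gamma]$. Set

$$c=1-2\delta=(1-2p_\delta)^2,\qquad\mu=\operatorname{avg}_hh,\qquad r_h=h-\mu.$$

Correlations of distinct concepts lie in $[c-2\gamma,c+2\gamma]$. Hence $\langle h,\mu\rangle$ and $\|\mu\|^2$ lie in $[c-2\gamma,c+3\gamma]$, and

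$$\|r_h\|^2\le4,\qquad\langle r_h,r_{h'}\rangle\le9\gamma\quad(h\ne h').$$

Let $X'=\{a:|\mu(a)|\le1-2p\}$. Since $c<(1-2p)^2$, Markov's inequality gives, for small $\gamma$,

$$D(X')\ge\alpha:=\frac12\left(1-\frac c{(1-2p)^2}\right)>0.$$

Let $D'$ be $D$ conditioned on $X'$, and standardize the concepts using the function $\mu\mathbf 1_{X'}$. Define $w=1/(D(X')(1-\mu^2))$ on $X'$ and $w=0$ elsewhere. Then $0\le w\le\omega:=1/(\alpha p)$. Using $r_h^2=1-\mu^2-2\mu r_h$, we obtain

$$\langle\tilde h,\tilde h'\rangle_{D'}=\langle r_{h'},wr_h\rangle,\qquad\|\tilde h\|_{D'}^2=1-\langle r_h,2w\mu\rangle.$$

Both $wr_h$ and $2w\mu$ have norm at most $2\omega$. Take $\gamma\le1$ so small that $9\omega\sqrt\gamma\le\gamma'$, and apply Lemma 1 with $\beta=9\gamma$. At most $1/\gamma$ concepts violate $\|\tilde h\|_{D'}^2\le1+\gamma'$. For each $h$, at most $1/\gamma$ others violate $|\langle\tilde h,\tilde h'\rangle_{D'}|\le\gamma'$.

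Discard the concepts of the first kind and then select greedily. This produces a subclass that is $(p,\gamma')$-orthogonal under $D'$ and has size at least

$$\frac{N-1/\gamma}{1+1/\gamma}\ge\frac{\gamma N}4.$$

If $\mathrm{VC}(H)\le d$ and $d$ is large, Part 1 now gives

$$N<\frac4\gamma\,(2^\eta B)^{d+1}\le(1/p_\delta+\varepsilon)^d.$$

Classes with fewer than $2/\gamma$ members also satisfy this bound for large $d$.

**Part 3.** We may assume $\gamma<\delta$. Let $D$ be uniform on $d^2$ points. Draw $N=\lfloor p_\delta^{-d}/(d^2(d+1))\rfloor$ concepts, setting each value to $+1$ independently with probability $p_\delta$. Every pair has expected distance $\delta$. By Hoeffding's inequality, some distance lies outside $[\delta-\gamma,\delta+\gamma]$ with probability at most $2N^2e^{-2\gamma^2d^2}$, which tends to zero.

If a set of $d+1$ points is shattered, then at least $d+2$ concepts take the value $+1$ on at least $d$ of its points. Each concept does so with probability at most $(d+1)p_\delta^d$. The probability that some such set is shattered is therefore at most

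$$d^{2(d+1)}\big(N(d+1)p_\delta^d\big)^{d+2}\le d^{-2}.$$

Thus the required class exists for all large $d$. ∎

# 3 Results

We now collect the consequences for packing, learning, and coding.

**Corollary 1** (Packing Exponent).
For $0<\gamma\le\gamma_0$,

$$1+\sqrt\gamma\le\log\frac2{1-\sqrt\gamma}\le\kappa(\gamma)\le1+C\,\frac{\log\log(1/\gamma)}{\log(1/\gamma)}.$$

**Proof.** The upper bound is Theorem 1. For the lower bound, apply Theorem 2(2) with $\delta>(1-\gamma)/2$ and a window contained in $[(1-\gamma)/2,1]$. Then let $\delta$ decrease to $(1-\gamma)/2$. ∎

**Table 1.** Bounds on the limiting exponent in Problem 1.

| Source | Bound |
|---|---|
| Haussler [4] | at most $\log(4e)\approx3.44$ |
| Gottlieb, Kontorovich, and Mossel [8] | between 1 and 2 |
| Theorem 1 | exactly 1 |

A statistical query of tolerance $\tau$ returns $\mathbb E\,\varphi(a,f(a))$ to within $\tau$, where $f$ is the target and $\varphi$ takes values in $[-1,1]$.

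**Corollary 2** (Weak Learning with Constant Tolerance).
For every $\varepsilon>0$ there is $\gamma>0$ with the following property. For large $d$, every class of VC dimension at most $d$ can be learned to correlation $\gamma/2$, under any known distribution, with at most $2^{(1+\varepsilon)d}$ nonadaptive queries of tolerance $\gamma/4$. For parities on $d$ uniform bits, every deterministic learner needs at least $\gamma^22^d/16-1$ such queries, even adaptively.

**Proof.** Take a maximal subclass with pairwise correlations at most $\gamma$. Theorem 1 bounds its size, and the target has correlation greater than $\gamma$ with one of its members. Query the correlation of each member with the target, and output the member with the largest answer.

The lower bound is the standard argument [5, 6]. Write each query as $\varphi_0(a)+y\varphi_1(a)$ and answer $\mathbb E\,\varphi_0$. By Bessel's inequality, this answer is valid for all but $16/\gamma^2$ parities. The final hypothesis has correlation at least $\gamma/2$ with at most $4/\gamma^2$ parities. A learner making $n$ queries thus needs $(16n+4)/\gamma^2\ge2^d$. ∎

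Following [9], let $R(\nu,\delta)$ be the supremum of the asymptotic rates of length-$n$ binary codes with VC dimension at most $\nu n$ and distance at least $\delta n$. Let $H_2$ denote binary entropy.

**Corollary 3** (Codes of Small VC Dimension).
Let $0<\gamma\le\gamma_0$, $\delta=(1-\gamma)/2$, and $0<\nu<1-H_2(\delta)$. Then

$$\nu\le R(\nu,\delta)\le\left(1+C\,\frac{\log\log(1/\gamma)}{\log(1/\gamma)}\right)\nu.$$

**Proof.** The upper bound is Theorem 1. Linear codes of relative distance $\delta$ exist at every rate below $1-H_2(\delta)$ [16], and the VC dimension of a binary linear code equals its dimension. ∎

# 4 Discussion

At constant correlation, one cannot expect a typical sample to be shattered. For example, all concepts may agree on a set of measure $\gamma$, which a sample of size $k$ avoids with probability only $(1-\gamma)^k$. The auxiliary class $G$ selects a suitable sample without identifying such obstructions. It is dense in a cube of dimension $K$, even when $H$ occupies an exponentially smaller fraction of that cube. Pajor's lemma therefore gives much larger shattered sets for $G$ than it would for $H$.

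The transfer back to $H$ depends on two facts. A missing labeling on $k$ points cancels every error term in (4) of level at least $k$. Each remaining error term can be large only if one leaf is large or many successive unlikely events occur. The second alternative is rare enough to permit a union bound over all labelings.

Theorem 2 also bears on Haussler's question. Since $1/p_\delta=2(1-p_\delta)/\delta$, the best universal constant in the base is exactly 2 for nearly equidistant classes of large VC dimension.

# 5 Limitations

For a fixed $\delta<1/2$, the exact exponent is established only for nearly equidistant classes. In particular, we do not determine Haussler's constant for arbitrary packings. Corollary 1 identifies the limit of $\kappa(\gamma)$, but its two bounds approach that limit at different rates. The numerical constants have not been optimized, and Corollary 2 concerns the number of queries rather than running time.

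# 6 Future work

It is natural to ask whether $M(\delta,d)=p_\delta^{-d-o(d)}$ for every fixed $\delta\le1/2$. This would make the logarithmic lower bound in Corollary 1 exact. It would also be useful to extend the shattering criterion to the larger alphabets considered in [8].

# 7 Conclusions

A class of $N$ concepts with sufficiently small constant pairwise correlations has VC dimension at least $(1-\varepsilon)\log N$ for large $N$. This settles the limiting packing exponent near distance one half. Parities are therefore, at the level of this exponent, the hardest class of a given VC dimension to learn weakly from statistical queries. The same argument gives the exact exponential base $1/p_\delta$ for nearly equidistant classes at every distance $\delta\le1/2$.

## Declarations

### Data Availability Statement

This work is theoretical and uses no data.
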